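# A Short Regret Proof for Adversarial Blocking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the adversarial blocking bandit model of Bishop, Chan, Mandal and Tran-Thanh, in which a pulled arm returns after an arbitrary delay of between $d$ and $D$ rounds. Their main theorem bounds the $\frac{d}{d+D}$-approximate dynamic regret of the algorithm `RGA` by $\mathcal O(\sqrt{T(2D+K)B_T})$, for $K$ arms, horizon $T$ and path variation budget $B_T$. We give a short, self-contained proof. It rests on one invariant: for $s\le\min\{d,K\}$, a greedy player collects at least the $s$-th best value at least $s$ times in any $D$ consecutive rounds. No charging argument or linear program is needed. For the same algorithm and tuning, the proof gives the larger ratio $d/D$. As a consequence, `RGA` with a fixed batch length has regret $\mathcal O((D+K)(B_T+1))$ at the original ratio, without knowing $B_T$ or $T$.

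## 1 Introduction

In a blocking bandit, using an arm takes it out of service for a while, as happens when a server or a crowd worker accepts a job. Basu et al. [2019] studied this model with stochastic rewards and fixed delays. Bishop et al. [2020] let an adversary choose both, subject to a budget on the total movement of the rewards. Their Repeating Greedy Algorithm (`RGA`) samples every arm, plays greedily on the samples, and restarts periodically. The central result of their paper, their Theorem 3, bounds its approximate regret against the best schedule in hindsight.

The difficulty is that the learner and the optimal schedule have different arms available. The original analysis tracks this difference by charging optimal pulls to the greedy pulls that obstruct them. We instead compare each schedule separately with one number, the sum $W$ of the $d$ largest samples. Measured by the samples,

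> no schedule collects more than $W$ in $d$ consecutive rounds, and greedy play collects at least $W$ in any $D$ consecutive rounds.

The regret bound then follows by counting intervals.

### 1.1 Main Contributions

1. We prove the two assertions above in a few lines (Lemma 1). They replace the approximation theorem on which the original proof depends.

2. We deduce Theorem 3 of Bishop et al. [2020] for their algorithm, batch length and benchmark, with explicit constants and with the ratio raised from $d/(d+D)$ to $d/D$ (Theorem 1). The entire proof is in Appendices A and B.1.

3. We show that the gap between the two ratios pays for exploration, so that at the original ratio the budget need not be known (Theorem 2). This answers a question raised after their Theorem 4.

### 1.2 Related Work

**Adversarial Blocking Bandits.** The model, the algorithm and the target theorem are due to Bishop et al. [2020], whose proof is the only earlier one we know. We keep its outer layer, which bounds the estimation error by the variation within a batch and then balances that error against the cost of restarting. This scheme goes back to Besbes et al. [2014]. Our contribution is the analysis of greedy play.

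**Stochastic Blocking Bandits.** For fixed arm-dependent delays, Basu et al. [2019] obtain an asymptotic ratio of $1-1/e$ for greedy play from an LP relaxation. They also observe that greedy play is optimal when all delays are equal. Lemma 1 extends that observation to delays that vary arbitrarily within a range. Atsidakou et al. [2021] treat random delays through the pulling rates of an optimal policy. They also show that no ratio $\omega(1/D)$ is achievable against a benchmark that knows the delays, so our ratio has the right order when $d=1$.

**Bounds over Short Intervals.** The upper bound in Lemma 1 is a known device. Cella and Cesa-Bianchi [2020] bound the optimum on each short interval by a sum of top means, for delay-dependent payoffs. Li et al. [2026] use a similar bound for continuous actions with a common blocking period. We have not seen the accompanying lower bound for greedy play under varying delays.

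## 2 Preliminaries

**Model.** There are $K$ arms and $T$ rounds. Pulling arm $k$ in round $t$ pays $X_t^k\in[0,1]$ and blocks that arm in rounds $t+1,\dots,t+D_t^k-1$. The durations are arbitrary integers with
$$1\le d\le D_t^k\le D.$$
(Bishop et al. write $\underset{\sim}{D}$ and $\tilde D$ for the integers $d$ and $D$.) Idling is always allowed and pays $0$. A schedule is *admissible* if it never pulls a blocked arm. The learner sees only the rewards and durations of its own pulls.

**Path variation.** For an interval $I$ of rounds, let
$$B(I)=\sum_{t,\,t+1\in I}\ \sum_{k=1}^K\left|X_{t+1}^k-X_t^k\right|.$$
We assume $B(\{1,\dots,T\})\le B_T$.

**Dynamic approximate regret.** Let $r(\pi)$ be the total reward of a schedule $\pi$, and $r_I(\pi)$ its reward during $I$. Let $\pi^*$ maximise $r$ over all admissible schedules. The $\gamma$-regret of $\pi$ is
$$\mathcal R^\gamma_\pi=\gamma\, r(\pi^*)-r(\pi).$$
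Our bounds hold for every instance and every way of breaking ties, so no expectations appear.

**Notation.** Throughout,
$$L=2D+K,\qquad \alpha=\frac{d}{d+D},\qquad \beta=\frac dD .$$
Here $\alpha$ is the ratio of Bishop et al. [2020]. Note that $\alpha=\beta(1-\alpha)<\beta\le1$.

## 3 The MAXREWARD Problem with Fixed Rewards

Suppose first that each arm $k$ has a known, fixed value $w^k\ge0$, while the durations remain arbitrary. In each round, the rule `Greedy-BAA` takes an available action of largest value, where idling has value $0$.

**Lemma 1.** *Let $W$ be the sum of the $\min\{d,K\}$ largest values.*

*(a) An admissible schedule collects at most $W$ in any $d$ or fewer consecutive rounds.*

*(b) If `Greedy-BAA` starts with all arms available, then any $D$ consecutive rounds of its run contain $d$ rounds in which it collects a total of at least $W$.*

**Comparison to the argument of Bishop et al. [2020].** Their proof invokes their Theorem 2, a general approximation bound for `Greedy-BAA`. To obtain it, they split the optimal pulls into two classes, associate with each greedy pull the set of optimal pulls that it blocks, bound the sizes of these sets, and sum the resulting charges. In Lemma 1, part (a) does not involve greedy play and part (b) does not involve the optimum, so none of this bookkeeping arises. We also avoid a rounding error in their bound on the set sizes (see Section 5).

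## 4 The Adversarial Blocking Bandit Problem

`RGA` cuts the horizon into batches of $\Delta_T$ rounds, the last of which may be cut short. Each batch has four phases:

1. Pull each arm $k$ once, and record its reward as $w^k$.
2. Idle for $D$ rounds.
3. Run `Greedy-BAA` on the values $w^k$ until $D$ rounds of the batch remain.
4. Idle for these $D$ rounds.

The idle phases make all arms available at the start of phases 1 and 3. In a batch of $n$ rounds, phase 3 lasts at least $n-L$ rounds. If $\Delta_T<L$, the phases do not fit, and our bounds hold for any admissible behaviour.

Both regret bounds below come from one inequality.

**Lemma 2.** *Let $\pi$ be the schedule of `RGA`. In every batch $I$ of $n$ rounds,*
$$r_I(\pi)\ \ge\ \beta\left(1-\frac{2L}{n}\right)r_I(\pi^*)-2\beta nB(I).$$

Since $r_I(\pi^*)\le n$ and $\beta(1-\alpha)=\alpha$, the lemma gives
$$\beta\, r_I(\pi^*)-r_I(\pi)\le 2\beta nB(I)+2L\qquad\text{for all } n,\tag{1}$$
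$$\alpha\, r_I(\pi^*)-r_I(\pi)\le 2\beta nB(I)\qquad\text{if } n\ge 2L/\alpha.\tag{2}$$

### 4.1 Known Path Variation Budget

**Theorem 1.** *Let $B_T>0$, and run `RGA` with $\Delta_T=\Big\lceil\sqrt{\frac{(T+1)L}{2B_T}}\,\Big\rceil$. Then*
$$\mathcal R^\alpha_\pi\ \le\ \mathcal R^\beta_\pi\ \le\ 7\sqrt{TLB_T}+2L.$$
*Moreover, $\mathcal R^\alpha_\pi\le10\sqrt{T(2D+K)B_T}$ if any one of the conditions $\Delta_T\le T$, $B_T\ge1$, $T\ge2L/\alpha$ holds.*

This is Theorem 3 of Bishop et al. [2020], without their hypothesis $DB_T=o(T)$. The term $2L$ remains only when the horizon is short and the budget is also small. In that corner, a bound with no additive term is false (Claim 2). When all durations are equal we have $\beta=1$, so Theorem 1 bounds the exact dynamic regret, whereas the original ratio is $1/2$.

### 4.2 Unknown Path Variation Budget

By (2), restarting is free at ratio $\alpha$ once a batch has $2L/\alpha$ rounds. There is therefore no reason to use longer batches.

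**Theorem 2.** *Run `RGA` with $\Delta_T=\lceil 2L/\alpha\rceil$, which depends on neither $B_T$ nor $T$. Then*
$$\mathcal R^\alpha_\pi\ \le\ \min\left\{10LB_T,\ \sqrt{10\,TLB_T}\right\}+2L .$$

For an unknown budget, Bishop et al. [2020] run Exp3 over copies of `RGA`. They obtain a bound with a factor $T^{3/4}$ at ratio $1/(1+D)$, and ask whether $\sqrt T$ is possible. The choice $d=1$ is always valid and gives $\alpha=1/(1+D)$, so Theorem 2 shows that it is.

## 5 Discussions

**Rounding in the charging argument.** Let $\rho$ be the largest ratio, over the arms, of an arm's longest duration to its shortest. Let $\pi^+$ pull the available arm with the best current reward. Theorem 2 of Bishop et al. [2020] asserts that $r(\pi^*)\le(1+\rho)\,r(\pi^+)+\rho B_T$.

**Claim 1.** *This inequality fails on an instance with one arm and five rounds.*

The reason is that one greedy pull can block $\lceil (D-1)/d\rceil$ optimal pulls, which may exceed $D/d$. With the corrected count, charging gives the ratio $1/(1+\lceil (D-1)/d\rceil)$ for fixed rewards. For $d=3$ and $D=5$, this is $1/3$, which is less than $\alpha=3/8$. Theorem 1 shows that their regret bound nevertheless holds at the stated ratio.

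**Vanishing budgets.** The original proof has no additive term because it replaces the number of batches, $\lceil T/\Delta_T\rceil$, by $(T+1)/\Delta_T$, which can be far below $1$. Some condition like those in Theorem 1 is necessary.

**Claim 2.** *For every $T\ge2$ there is an instance with $DB_T=T^{-2}$ and $\sqrt{TLB_T}<2$ on which `RGA`, tuned as in Theorem 1, has $\alpha$-regret $T/2-1$.*

**Other variation budgets.** We use only two properties of $B(I)$. It bounds the change in any one arm's reward within $I$, and its sum over the batches is at most the budget. Hence both theorems also hold for a budget on $\sum_t\max_k|X_{t+1}^k-X_t^k|$, or on the number of rounds in which the reward vector changes.

## Broader Impact

This work concerns the analysis of an existing algorithm. We expect its use to be in research and teaching.

## A Proof for Section 3

*Proof of Lemma 1.* (a) The arms pulled in $d$ consecutive rounds are distinct.

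(b) Order the arms so that $w^1\ge\dots\ge w^K$, and fix $s\le\min\{d,K\}$. Call a round of the run *good* if `Greedy-BAA` collects at least $w^s$ in it. Let $N_t$ be the number of good rounds in $(t-D,t]$. We show by induction that $N_t\ge s$ for all $t\ge s$.

In each of the first $s$ rounds, one of the arms $1,\dots,s$ is still unused, so $N_s=s$. Now let $t>s$.

- If round $t$ is good, then $N_t\ge N_{t-1}\ge s$.
- Otherwise, arms $1,\dots,s$ are all blocked. Each was therefore pulled in $(t-D,t)$, and $N_t\ge s$.

So in any $D$ consecutive rounds, the $s$-th largest value collected is at least $w^s$. Sum over $s$. $\square$

## B Proofs for Section 4

### B.1 Known budget

*Proof of Lemma 2.* If $n\le2L$, the right-hand side is at most $0$. So let $n>2L$, and put $b=B(I)$. Since $w^k$ was observed during $I$, the triangle inequality gives $|X_t^k-w^k|\le b$ for all $t\in I$ and all $k$.

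The batch splits into $p=\lceil n/d\rceil$ intervals of at most $d$ rounds. Its greedy phase contains $q=\lfloor (n-L)/D\rfloor$ disjoint intervals of $D$ rounds. The two parts of Lemma 1 therefore give
$$r_I(\pi^*)\le p\,(W+db),\qquad r_I(\pi)\ge q\,(W-db),$$
where in the second bound we discard the nonnegative rewards of all other rounds. Eliminating $W$,
$$r_I(\pi)\ge\frac qp\,r_I(\pi^*)-2qdb .$$
Finally, $qd\le\beta n$ and, because $D+d\le L$,
$$\frac qp\ \ge\ \beta\,\frac{n-L-D}{n+d}\ =\ \beta\left(1-\frac{L+D+d}{n+d}\right)\ \ge\ \beta\left(1-\frac{2L}n\right).\qquad\square$$

*Proof of Theorem 1.* Put $R=\sqrt{TLB_T}$. The regret is at most $T$, so we may assume $R<T$. Then $B_T<T$, and hence $B_T\le R$. The choice of $\Delta_T$ gives $LT/\Delta_T\le\sqrt2R$ and $\Delta_TB_T\le R+B_T\le2R$. Summing (1) over the batches, of which there are at most $T/\Delta_T+1$, we get
$$\mathcal R^\beta_\pi\ \le\ 2\Delta_TB_T+\frac{2LT}{\Delta_T}+2L\ \le\ 7R+2L .$$

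It remains to remove the term $2L$ in the stated cases. If $\Delta_T\le T$, then $2L\le 2LT/\Delta_T\le3R$. If $B_T\ge1$, then $R<T$ forces $L<T$, so $L\le R$. If $\Delta_T>T\ge2L/\alpha$, there is a single batch, and (2) gives $\mathcal R^\alpha_\pi\le2\Delta_TB_T\le4R$. $\square$

### B.2 Unknown budget

*Proof of Theorem 2.* We have $\beta\Delta_T\le 2L(1+\beta)+1\le5L$. Apply (2) to every full batch. Apply (1), with $\alpha\le\beta$, to the last batch if it is shorter. Summing gives $\mathcal R^\alpha_\pi\le10LB_T+2L$. The other bound follows from $\mathcal R^\alpha_\pi\le T$ and $\min\{T,10LB_T\}\le\sqrt{10\,TLB_T}$. $\square$

## C Proofs of Claims 1 and 2

*Proof of Claim 1.* Give the arm rewards $(\frac14,1,1,1,1)$ and durations $(5,3,3,3,3)$, so that $\rho=\frac53$ and we may take $B_T=\frac34$. The schedule $\pi^+$ pulls in round 1 and is blocked afterwards, so $r(\pi^+)=\frac14$. Pulling in rounds 2 and 5 is admissible and earns $2$. However,
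$$(1+\rho)\,r(\pi^+)+\rho B_T=\frac23+\frac54=\frac{23}{12}<2.\qquad\square$$

*Proof of Claim 2.* Take $d=D=1$, $K=T$ and $B_T=T^{-2}$, so that $TLB_T=(T+2)/T\le2$. Let one arm always pay $1$ and the others always pay $0$. Since $\Delta_T>L>T$, `RGA` spends the whole horizon in phase 1 and earns $1$. On the other hand, $\alpha\,r(\pi^*)=T/2$. $\square$
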